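# Exponential Convergence Time of Minimum Bayes Risk Decoding under Perturbed Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the iterative Minimum Bayes Risk (MBR) decoder of Xu, Povey, Mangu and Zhu, run in exact arithmetic. We construct $N$-best lists, with sentence length and vocabulary polynomial in $N$, on which it takes $2^{\Omega(N)}$ iterations. The bound survives arbitrary changes of the sentence likelihoods within any prescribed constant factor, and stopping early loses any prescribed constant factor in Bayes Risk. When the decoder's tie-breaking constant $\delta$ is less than the reciprocal of the maximum sentence length, the exponent has the right order under uniform random multiplicative perturbation, and predicting the risk of the output is PSPACE-complete. We also disprove the conjecture that the stochastic version of the decoder approaches a global optimum. On $N$-best lists its limiting worst-case approximation ratio lies between $2$ and $2(1+\delta)$.

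*Keywords:* Minimum Bayes Risk Decoding, Edit Distance, Smoothed Analysis

## 1. Introduction

Given sentences $W_1,\dots,W_N$ with posteriors $P_1,\dots,P_N$, an MBR decoder looks for a word sequence $R$ with a small value of

$$\mathcal R(R)=\sum_{j=1}^N P_j\,L(W_j,R), \tag{1}$$

where $L$ is the Levenshtein distance. The decoder of Xu, Povey, Mangu and Zhu [16] starts from the most probable (MAP) sentence. It aligns a lattice to the current hypothesis, holds a vote at every position, and repeats.

The analysis in [16] gives no useful bound on the number of iterations. The authors observe one to four in practice, and note that their running-time bound formally needs a cap on this number. They also conjecture [16, Section 9.5] that a stochastic version, run for long enough, finds a global minimum of their objective with probability approaching one. They use that version as a yardstick for the deterministic decoder.

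One might hope to explain the fast convergence by noise in the likelihoods. A long run needs many nearly tied votes, and noise ought to remove them. We show that this explanation fails in general, because the decoder can produce the near-ties itself, whatever the noise was. We also show that the conjecture is false.

In Section 2 we give a small example and review earlier work. In Section 3 we outline our approach, and in Section 4 we fix notation. Sections 5 and 6 state our results for the deterministic and stochastic decoders, and Section 7 concludes. Appendix A proves the lower bounds, Appendix B the upper bound, and Appendix C the result on the stochastic version. Appendix D extends the construction to a fixed vocabulary and to noise on individual arcs.

## 2. Iterative decoding and related methods

Figure 1 shows how voting can miss a good hypothesis. Call a sequence a *mixture* if it takes one word from each column. Every mixture aligns to all three sentences column by column, as we check in Appendix C. Voting therefore leads only from mixtures to mixtures, even if we sometimes accept a minority vote. Every mixture has risk $6$, whereas "A B C D E" has risk $(5+7+5)/3<6$.

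| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $W_1$ | · | · | · | · | A | B | C | · | E |
| $W_2$ | · | · | · | B | · | D | · | · | · |
| $W_3$ | A | · | C | D | E | · | · | · | · |

*Figure 1: Three equally likely sentences. Each dot is a different word.*

Minimizing (1) over $N$-best lists was proposed in [14], and Consensus decoding [9] carried the idea to lattices. Unrestricted minimization is the median string problem, which is NP-hard [6]. The best sentence in the list is within a factor of two of the optimum [8]. None of this determines how long a particular iteration runs.

That question has been studied for other alternating methods. The $k$-means method can take exponentially many steps [15], and its outcome is PSPACE-complete to compute [12]. However, it is polynomial [2] in the smoothed model of [13], where the input is randomly perturbed. Closest to our setting is the analysis by Brüning et al. [4] of barycenter averaging under dynamic time warping. They give an exponential lower bound without noise, and a smoothed upper bound that is polynomial for a fixed number of sequences.

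Lower bounds that survive noise are less common. Christ and Yannakakis [5] prove one for policy iteration which, like ours, holds for all perturbations in a range. Michel and Scott [10] prove one for 3-FLIP on Max-Cut, by first combining random weights into near-ties and then running a counter. We follow this two-phase plan. Their argument may choose the improving moves with knowledge of the weights, whereas our decoder has no such freedom and must discover the combination itself.

We borrow two further ideas. Counters in symmetric threshold networks, and their use as clocks for general computation, come from [7, 11]. Our sentences with two competing alignments adapt the OR gadgets used for sequence similarity in [1, 3]. We know of no earlier superpolynomial lower bound for the decoder of [16], with or without noise.

## 3. Our approach

We store bits in some words of the hypothesis. Certain sentences have two good alignments, and the stored bits decide which is cheaper. Under one alignment the sentence votes for a fixed pattern of bits, and under the other it effectively abstains. With geometrically decreasing weights, such sentences can run a program exponentially many times.

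The obstacle is the MAP sentence, which votes on every bit with a weight that swamps the program. We cannot cancel this vote in advance, since its weight is known only up to a constant factor. So the decoder first works as a balance. It tries a sequence of counterweights, also imprecisely known, and rejects each one that tips a test vote. The remaining imbalance shrinks geometrically. Once it is small enough the program runs, and its last step releases a large correction to the hypothesis.

## 4. The decoder on $N$-best lists

An $N$-best list is a lattice whose paths share only their start and end nodes. We write $p_j>0$ for the weight (likelihood) of $W_j$, so $P_j=p_j/\sum_i p_i$, and $\ell$ for the greatest sentence length. A *$K$-perturbation* of *nominal* weights $w_j$ is any choice of weights with $w_j\le p_j\le Kw_j$.

On such a lattice, the algorithm of [16, Figures 4–6] takes the following form. A hypothesis $R$ has $2|R|+1$ *slots*: one for each word, and one holding $\epsilon$ at each end and between consecutive words. An *alignment* of a sentence $W$ places some of its words in distinct slots, preserving order. Its cost is

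$$|W|-\mu+\nu+\delta\omega, \tag{2}$$

where $\mu$ counts *matches* (words equal to the symbol in their slot), $\nu$ counts empty word slots, and $\omega$ counts unplaced words. Throughout, $0<\delta<1$. The first three terms of (2) are the cost of an edit script, and their minimum is $L(W,R)$. The objective $\hat L(R)$ is the posterior average of the minimum of (2). Thus

$$\mathcal R(R)\le \hat L(R)\le(1+\delta)\mathcal R(R). \tag{3}$$

If $|W|=|R|$, only one alignment has $\nu=0$. We call it *direct*.

In one iteration, each sentence takes an alignment of minimum cost. In every slot it votes for the word it placed there, or for $\epsilon$ if it placed none. Let $\gamma(q,s)$ be the total posterior voting for $s$ in slot $q$. The symbol $r_q$ in each slot is replaced by one with the largest vote, and the $\epsilon$ symbols are removed. The *gain* of the iteration is

$$\sum_q\Big(\max_s\gamma(q,s)-\gamma(q,r_q)\Big).$$

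The decoder starts at the MAP sentence $R^{(0)}$, produces $R^{(t)}$ in iteration $t$, and stops after an iteration with zero gain. Arithmetic is exact, and ties may be broken arbitrarily unless we say otherwise.

The descent argument of [16] compares hypotheses on the same slots, and rebuilding the $\epsilon$ slots can change the last term of (2). We therefore use the following version of it.

**Lemma 1.** *If $\delta\ell<1$, each iteration reduces $\mathcal R$ by at least its gain, and the decoder terminates.*

*Proof.* Since $\delta\omega<1$, each chosen alignment gives an optimal edit script. Keeping the alignments and changing the slot symbols gives edit scripts for the new hypothesis. Their average cost is lower by exactly the gain. Finally, (1) takes only finitely many values below any bound. □

## 5. Number of iterations

**Theorem 1.** *Fix integers $K,C\ge2$. For every $n\ge1$ there are an $N$-best list with $N=O(n)$ and $\ell=O(n^4)$, nominal weights, and an integer $T>2^n$, with the following property. For every $K$-perturbation, every $\delta\in(0,1)$ and every way of breaking ties, the first $T$ iterations have positive gain, and*

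$$\mathcal R(R^{(t)})\ge C\,\mathcal R(R^{(T)})\qquad\text{for all }t<T.$$

If $\delta\ell<1$, the final output is at least as good as $R^{(T)}$, so any cap of at most $2^n$ iterations costs a factor $C$. Stopping when the gain falls below a tolerance greater than $\ell\,2^{-n}$ does no better, since the gains sum to at most $\ell$.

The order of the exponent cannot be raised for sentences of polynomial length.

**Theorem 2.** *Take any $N$-best list with $\delta\ell<1$, any nominal weights, and $K\ge2$. Draw the $p_j$ independently and uniformly from $[w_j,Kw_j]$. For $0<\eta<1$, with probability at least $1-\eta$ the decoder stops within $1+2K\ell N^23^N/\eta$ iterations.*

There is also no polynomial-time shortcut to the decoder's answer, unless P = PSPACE.

**Theorem 3.** *Fix a polynomial-time rule for breaking ties. Given an $N$-best list with rational weights, a rational $\delta\in(0,1/\ell)$ and a rational $b$, it is PSPACE-complete to decide whether the decoder's output has risk at most $b$.*

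*For any fixed integers $K,C\ge2$, the reduction can be chosen so that, under every $K$-perturbation, the output has risk at most $b$ on yes-instances and at least $Cb$ on no-instances. In both cases some hypothesis has risk at most $b$.*

## 6. Stochastic version

The version in [16, Section 7.3] draws each slot's symbol from those with $\gamma(q,s)>0$, with probability proportional to $\exp(\gamma(q,s)/T_{\rm cur})$. The temperature $T_{\rm cur}$ falls from $T_{\rm init}$ to zero in steps of $T_{\rm step}$. It returns a visited hypothesis, or one deterministic update of such a hypothesis, with risk at most the least $\hat L$ visited.

**Theorem 4.** *Fix $\delta\in(0,1)$.*

*(a) For every $K\ge1$ and $\eta>0$ there is an $N$-best list with the following property, under every $K$-perturbation of equal weights and every temperature schedule. Every reachable hypothesis has risk at least that of the MAP sentence, which is at least $(2-\eta)\min_R\mathcal R(R)$. No reachable hypothesis minimizes $\hat L$.*

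*(b) On any fixed $N$-best list, with $T_{\rm init}>0$ fixed and $T_{\rm step}\to0$, the returned hypothesis has risk at most $2(1+\delta)\min_R\mathcal R(R)$ with probability tending to one.*

Thus, in the worst case, unlimited annealing guarantees no more than picking the best sentence in the list.

## 7. Conclusions

We have shown that the decoder of [16] has no polynomial convergence guarantee, even under large multiplicative noise, and that its stochastic version cannot certify optimality. Both failures occur on lattices where the edit distance recursion is exact apart from $\delta$, so they belong to the optimization step.

Our examples are artificial and do not contradict the experiments in [16]. They use exact arithmetic and some exponentially small posteriors, and we make no claim about noise added directly to the posteriors. They do show that an explanation of the fast convergence on speech must use more than imprecision in the log likelihoods.

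## Appendix A. Proof of the lower bounds

### A.1. Sentences as voters

Let $x\in\{0,1\}^m$ be the contents of $m$ *cells*. A *voter* has a pattern $z\in\{0,1,*\}^m$, an integer threshold $0\le\theta\le m$, and a nominal weight that is either an integer or less than one. Let $\mathrm{agr}(z,x)$ be the number of $i$ with $z_i=x_i$. The voter is *active* if $\mathrm{agr}(z,x)\ge\theta$, and it *mentions* cell $i$ if $z_i\ne *$. One voter, of nominal weight $4K^2$, is designated the *trigger*.

We turn any such collection into a list. Let $V$ be $2K$ plus the total nominal weight of the voters, and put

$$h=m+1,\quad g=(m+2)h,\quad B=\lceil32CKV\rceil,\quad D=4C(m+2B)+2h+g+m+1.$$

We use the words $\mathtt a,\mathtt b,\mathtt c,\mathtt u,0,1$ and a sequence $Y$ of $D-B$ further distinct words. Within a sentence, $*$ denotes a *filler* word private to that sentence. For a *block* $Z$ of $D$ words, define

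$$X(z,Z)=\mathtt c^hz_1\mathtt c^hz_2\cdots\mathtt c^hz_m\mathtt c^hZ\,\mathtt c^h,\qquad H(z,Z)=\mathtt a^hX(z,Z)\,\mathtt b^h.$$

These contain $g$ copies of $\mathtt c$. The hypothesis storing $x$ is $R_x=H(x,\mathtt u^D)$. We write $\langle v_1\cdots v_k\rangle$ for the sequence ${*}\,v_1\,{*}\,v_2\cdots{*}\,v_k\,{*}$. The list has three kinds of sentence.

- The *top* sentence is $R_{0\cdots0}$, with nominal weight $2K$.
- For $1\le j\le B$ there is a *bulk* sentence $H(*^m,\,*^jY*^{B-j})$, with nominal weight $1$.
- A voter gives a sentence $W'W''$. Here $W'=\langle *^hX(z,Z)\,\mathtt b^{h-\theta}*^\theta\rangle$, and $W''$ is $\langle\mathtt a^hX(*^m,*^D)*^h\rangle$ with the filler between its first two $\mathtt a$'s removed. We take $Z=Y*^B$ for the trigger and $Z=*^D$ otherwise.

A voter of weight less than one passes that weight to its sentence. A voter of integer weight $w$ gives $w$ sentences of nominal weight $1$, each with its own filler.

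After perturbation the top sentence has weight $p_{\rm top}\in[2K,2K^2]$, and every other sentence has weight at most $K$. So the top sentence is the MAP sentence. Also $\ell=4|R_x|+1\le8D$, and the sentences outside the bulk have total posterior at most $KV/B\le1/(32C)$.

**Lemma 2.** *Against $R_x$, the top and bulk sentences align directly. An active voter votes for $z$ in the cells and $Z$ in the block. An inactive voter votes for its filler in these slots.*

*Proof of Lemma 2.* We first claim that an order-preserving matching between $X(z,Z)$ and $X(x,\mathtt u^D)$ matches at most $g+\mathrm{agr}(z,x)$ occurrences of $\mathtt c,0,1$, with equality only if every $\mathtt c$ is matched. Suppose it pairs cells with indices $i<i'$. It then matches at most $ih$ copies of $\mathtt c$ before that pair and $(m+2-i')h$ after it, for a total of at most $g-h+m<g$. Otherwise it matches at most $\mathrm{agr}(z,x)$ cells, and the claim follows.

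For the top and bulk sentences, the direct alignment therefore maximizes $\mu$, and it has $\nu=\omega=0$. By (2) it is the only optimum.

For a voter, let $\nu'$ count empty slots of either kind. Since $\omega-\nu'$ is constant, minimizing (2) means maximizing the *score* $\mu-\nu-\delta\nu'$. There are three cases.

*A) Some $\mathtt b$ is matched.* All later slots hold $\mathtt b$ or $\epsilon$, so nothing in $W''$ is matched. The score is at most $g+h+\mathrm{agr}(z,x)-\theta$, and placing $W'$ in the slots one by one attains this. Equality requires every $\mathtt c$ of $W'$ to be matched and every slot to be filled. Between consecutive groups of $h$ copies of $\mathtt c$, $W'$ has exactly as many words as $R_x$ has slots. So the cells receive $z$ and the block receives $Z$.

*B) Some $\mathtt a$ is matched.* Now nothing in $W'$ is matched, so $\mu\le g+h$. If $\mu=g+h$, the slot between the first two $\mathtt a$'s is empty. As $\delta<1$, the score is at most $g+h-\delta$, and $W''$ attains this. Equality requires every $\mathtt c$ of $W''$ to be matched and every other slot to be filled. So the cells and the block receive fillers.

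*C) Neither is matched.* The score is at most $g+m=g+h-1$.

Case A is strictly best if $\mathrm{agr}(z,x)\ge\theta$, and case B is strictly best otherwise. □

**Lemma 3.** *Suppose the hypothesis is $R_x$. If the trigger is inactive, the next hypothesis is $R_{x'}$. If it is active, the next hypothesis is $R^*=H(x',Y\mathtt u^B)$ and the gain is positive. In both cases $x'_i$ is a weighted majority choice between $0$ and $1$, taken over the top sentence (which votes $0$) and the active voters mentioning cell $i$. For all $x$ and $x'$,*

$$\mathcal R(R_x)\ge D/2,\qquad \mathcal R(R^*)\le D/(2C). \tag{A.1}$$

*Proof of Lemma 3.* In every slot other than the word slots of the cells and block, the bulk votes for the current symbol and has a majority. In a cell no filler can win, since $p_{\rm top}>K$.

In a block slot the top sentence votes for $\mathtt u$. Apart from an active trigger, the other sentences vote for pairwise different words, because the bulk copies of $Y$ have different offsets. So $\mathtt u$ wins, except where an active trigger votes for a word of $Y$ with weight at least $4K^2>p_{\rm top}$.

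Each bulk sentence is at distance at least $D$ from $R_x$ and at most $m+2B$ from $R^*$. The other sentences add at most $8D/(32C)$ to the risk of $R^*$. This gives (A.1). □

### A.2. Repeating a program

A *program* is a list of $r\ge1$ lines "if $\Gamma$ then make $e$ true", on Boolean *data* variables. Here $\Gamma$ is a conjunction of literals on distinct variables, and $e$ is a literal on another variable. One data variable $o$ is the output.

We run it with a system of *rules* $\Gamma\to e$ of the same form, each with a positive integer priority. A rule is active when its guard $\Gamma$ holds. It then *supports* both $e$ and every literal of $\Gamma$. In one step, each variable takes the value supported with the highest priority, and keeps its value if neither value is supported. All variables start at $0$.

The system has levels $0,\dots,n$. Level $0$ has $r_0=r$ lines, and each other level has $r_i=4$. Level $i$ has *control* variables $v_{i,0},\dots,v_{i,r_i}$, and we write $f_i$ for the last of them. Its line $k$, for $0\le k<r_i$, has *actions* and one *advance* rule. With $c=v_{i,k}\wedge\neg v_{i,k+1}$, these are as follows.

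| Line | Actions | Advance |
|---|---|---|
| $i=0$, program line $(\Gamma,e)$ | $c\wedge\Gamma\to e$ | $v_{i,k}\to v_{i,k+1}$ |
| $i\ge1$, $k=0,2$ | $c\to v_{i-1,0}$ | $v_{i,k}\wedge f_{i-1}\to v_{i,k+1}$ |
| $i\ge1$, $k=1,3$ | $c\to\neg v_{i-1,k'}$ for each $k'$ | $v_{i,k}\to v_{i,k+1}$ |

Number all lines from $1$, in order of level and then of $k$. The actions of line number $s$ have priority $2s-1$, and its advance has priority $2s$. A *start* rule with empty guard makes $v_{n,0}$ true, with priority $\Pi=2(r+4n)+1$. Rules of equal priority never conflict.

**Lemma 4.** *Suppose that $v_{i,0}=1$ and all other control variables of levels $0,\dots,i$ are $0$. Suppose that, until $f_i$ first becomes $1$, rules outside these levels support no literal on these levels or on the data, except $v_{i,0}$.*

*Then $f_i$ first becomes $1$ after $\tau_i=2^i(r+6)-6$ steps, each of which changes a control variable. At that moment level $i$ is all ones, the lower levels are all zeros, and the program has been run $2^i$ times.*

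*Proof of Lemma 4.* We use induction on $i$. For $i=0$, exactly one line satisfies $c$ at each step. Its action executes the program line, and its advance overrides the action's support for $\neg v_{0,k+1}$. Earlier advances support only true literals. So $\tau_0=r$.

Let $i\ge1$. A level whose control variables are all $0$ has no active rules. In the first step, line $0$ sets $v_{i-1,0}$. While $f_{i-1}=0$, this action is the only active rule of level $i$, so level $i$ does not change and the inductive hypothesis applies. After $\tau_{i-1}$ further steps, $f_{i-1}=1$.

The lower levels now support only true literals and do not touch the data. In the next step, the advance of line $0$ sets $v_{i,1}$. In the step after that, the actions of line $1$ clear level $i-1$, since they outrank line $0$ and all lower levels. At the same time, the advance of line $1$ sets $v_{i,2}$.

Lines $2$ and $3$ repeat this sequence. The earlier advances do not interfere: they support only true literals of level $i$ and, when it is true, $f_{i-1}$, and line $3$ outranks them. Hence $\tau_i=2(\tau_{i-1}+3)$. □

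After the first step, Lemma 4 applies with $i=n$. Once $f_n=1$, all active rules support true literals, and nothing changes again.

### A.3. Cancelling the MAP sentence

Give each variable of the rule system two *work cells*, $F$ in all. Each rule $\Gamma\to e$ gets two *rule voters*, one for each cell of the variable of $e$. The pattern specifies $e$ on that cell, and each literal of $\Gamma$ on both of its cells. The threshold is twice the number of literals in $\Gamma$. Each variable also gets two *holders* of priority $0$, with patterns $00$ and $11$ on its cells and threshold $2$.

Suppose that the two cells of each variable agree. A false guard literal loses two agreements, and $e$ can restore only one. So a rule voter is active exactly when its rule is. The active holder of a variable votes for its current value.

Let $\Delta$ be the largest number of rule voters and holders mentioning one cell, and let $\Lambda=K\Delta+1$. Those of priority $\pi$ get nominal weight $\Lambda^{\pi-\Pi-1}$. Their total perturbed weight on any cell is less than $1$.

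Put $\rho=1-1/(2K^2)$, and let $J$ be the least integer with

$$2K^2\rho^J<\Lambda^{-\Pi-1}. \tag{A.2}$$

Add $J$ *probe* cells, and groups $E_1,\dots,E_{2J+1}$ and $G_1,\dots,G_J$ of $M=F+J+1$ cells each. The remaining voters are listed below, for $2\le s\le2J+1$ and $1\le j\le J$. Patterns are $*$ wherever unspecified.

| Voter | Pattern | Threshold | Nominal weight |
|---|---|---|---|
| clock $1$ | $1$ on $E_1$ | $0$ | $10K^3$ |
| clock $s$ | $1$ on $E_{s-1}$ and $E_s$ | $M$ | $10K^3$ |
| counterweight $j$ | $1$ on $E_{2j-1}$ and all work and probe cells; $0$ on $G_j$ | $2M$ | $\rho^{j-1}$ |
| rejector $j$ | $1$ on $E_{2j}$, probe $j$ and $G_j$; $0$ on $E_{2j+1}$ | $2M+1$ | $4K^2$ |
| brake | $0$ on $E_{2J+1}$ and all work cells | $M$ | $4K^2$ |
| trigger | $1$ on the cells of $f_n$ and $o$ | $4$ | $4K^2$ |

*Time $t$* refers to the hypothesis $R^{(t)}$.

**Lemma 5.** *The work cells are all $0$ through time $2J+1$. From then on, while the trigger is inactive, each iteration performs one step of the rule system on the work cells, with strict majorities.*

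*Proof of Lemma 5.* We apply Lemma 3 and establish the following statements together, by induction on $t$.

*A) The group $E_s$ is all ones if $t\ge s$, and all zeros otherwise.* Before time $s-1$ no active voter votes $1$ on $E_s$, so the top sentence keeps it at $0$. From time $s-1$ clock $s$ is active. It is opposed by at most the top sentence, one rejector and the brake, whose weights total at most $2K^2+8K^3<10K^3$.

*B) The group $G_j$ is all zeros through time $2j$. Afterwards each of its cells equals the value that probe $j$ had at time $2j$.* Only rejector $j$ can vote $1$ on $G_j$. While $G_j$ is zero, this voter is active exactly when $t=2j$ and probe $j$ is $1$. In that event it sets $G_j$ and holds the probe at $1$, against an opposing weight of at most $2K^2+K<4K^2$. Its agreements on $E_{2j}$, $G_j$ and the probe then keep it active permanently. We say in this event that counterweight $j$ is *rejected*, and otherwise that it is *kept*.

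Since $F+J<M$, counterweight $j$ is active exactly when $t\ge2j-1$ and $G_j$ is zero. Likewise, the brake is active exactly when $t\le2J$.

*C) The imbalance shrinks geometrically.* Let $d_j\in[\rho^{j-1},K\rho^{j-1}]$ be the weight of counterweight $j$. Let $\sigma_j$ be $p_{\rm top}$ minus the total weight of those kept among the first $j$. We claim that

$$0\le\sigma_j\le2K^2\rho^j. \tag{A.3}$$

This holds for $j=0$. At time $2j-1$ all earlier rejections have taken effect, so the vote for $1$ on probe $j$, minus the vote for $0$, is $d_j-\sigma_{j-1}$. There are two possibilities, and a tie may lead to either.

*i) Counterweight $j$ is kept.* Then $d_j\le\sigma_{j-1}$, so
$$0\le\sigma_j=\sigma_{j-1}-d_j\le(2K^2-1)\rho^{j-1}=2K^2\rho^j.$$

*ii) It is rejected.* Then $\sigma_j=\sigma_{j-1}\le d_j\le K\rho^{j-1}\le2K^2\rho^j$.

*D) The work cells behave as stated.* At times $t\le2J$ the active counterweights total at most $p_{\rm top}+K$, and the rule voters and holders add less than $1$ on any cell. The top sentence and the brake therefore keep the work cells at $0$. In particular the trigger is inactive.

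From time $2J+1$, the top sentence and the counterweights give every work cell a net vote $\sigma_J$ for $0$. By (A.2) and (A.3), $0\le\sigma_J<\Lambda^{-\Pi-1}$. Let $\pi$ be the highest priority of an active rule voter or holder mentioning the cell. If $\pi=0$, the holder outweighs $\sigma_J$. If $\pi\ge1$, the net opposition is at most

$$K\Delta\Lambda^{\pi-\Pi-2}+\sigma_J<\Lambda^{\pi-\Pi-1}.$$

In both cases priority $\pi$ wins strictly. Both cells of each variable therefore take the value that the rule system prescribes. □

*Proof of Theorem 1.* For any program, put $T=2J+3+\tau_n>2^n$. Iterations $1,\dots,2J+1$ each change a group $E_s$ by a strict majority. By Lemmas 4 and 5, each of the next $1+\tau_n$ iterations changes a control variable by a strict majority, and $f_n$ first becomes $1$ at time $T-1$. Every hypothesis up to then has the form $R_x$.

Take the one-line program that sets $o$ to $1$. The trigger becomes active at time $T-1$, so iteration $T$ has positive gain and produces $R^*$. The inequality between the risks is (A.1).

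For this program $\Delta$ and $\Lambda$ are $O(1)$. Hence $F,\Pi,J,M,V,B$ and $N$ are $O(n)$. It follows that $m=F+J+(3J+1)M=O(n^2)$, and that $g,D$ and $\ell$ are $O(n^4)$. □

*Proof of Theorem 3.* Every word of an updated hypothesis uses a different word occurrence in the list, so hypotheses have at most $N\ell$ words. The decoder can thus be simulated in polynomial space, and it terminates by Lemma 1.

For hardness, take a polynomial-space machine and an input. Choose a polynomially bounded $n$ such that the machine halts within $2^n$ steps. Encode its configurations so that the initial one is all zeros and one bit $o$ indicates acceptance. A polynomial-size NOR circuit computes the next configuration, leaving halting ones unchanged.

Each gate takes two program lines, one clearing its variable and one conditionally setting it. Copying an output back to the configuration takes two lines in the same way. The resulting list and its rational weights can be written down in polynomial time. Take $\delta=1/(2\ell)$ and $b=D/(2C)$.

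If the machine accepts, the decoder reaches $R^*$, and by Lemma 1 its output has risk at most $b$. Otherwise the trigger never becomes active, and at time $T-1$ the work cells and groups are stationary. The votes on the probes have been constant since time $2J+1$, so the probes already hold winning symbols. The decoder stops at some $R_x$, whose risk is at least $Cb$. By (A.1), a hypothesis of risk at most $b$ exists in either case. □

## Appendix B. Proof of the upper bound

*Proof of Theorem 2.* Let $w=\max_jw_j$. An iteration with positive gain has a slot whose winner strictly beats the current symbol. The unnormalized margin is $\sum_js_jp_j$ for some $s\in\{-1,0,1\}^N$. The winner has weight at least $\max_jp_j\ge w$. So some $j$ with $s_j=1$ has $p_j\ge w/N$, and hence $w_j\ge w/(KN)$.

Fix any $s$ that has an index $j$ with $s_j=1$ and $w_j\ge w/(KN)$, and condition on all weights except $p_j$. This weight is uniform on an interval of length $(K-1)w_j\ge w/(2N)$. The margin therefore lies in $(0,\xi w]$ with probability at most $2N\xi$.

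Put $\xi=\eta/(2N3^N)$ and take a union bound over $s$. Since $\sum_jp_j\le KNw$, with probability at least $1-\eta$ every positive gain exceeds $\xi/(KN)$. The initial risk is at most $\ell$, so Lemma 1 gives the result. □

## Appendix C. Proof for the stochastic version

Consider sentences of a common length $\ell$ whose words differ in every column, and align one of them to a mixture. The *shift* of a match is its word position in the mixture minus its position in the sentence. List the shifts in order, with a $0$ added at each end.

An increase of $d$ between consecutive shifts leaves at least $d$ word slots empty. Hence $\nu$ is at least half the total variation of the list. Suppose we can show that

$$\text{an alignment with }\mu'>0\text{ matches of nonzero shift has }\nu>\mu'. \tag{C.1}$$

The direct alignment contains every possible match of shift zero, so by (2) it is then the unique optimum, also when $\delta=0$. Consequently every reachable hypothesis is a mixture, and every mixture satisfies

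$$\hat L=\mathcal R\ge\ell\,(1-\max_jP_j), \tag{C.2}$$

with equality for the MAP sentence.

In Figure 1, nonzero shifts are $\pm4$ for A, C and E, and $\pm2$ for B and D. The shifted matches of B and C cross for $W_1$, those of B and D for $W_2$, and those of C and D for $W_3$. If $\mu'>0$, then either $\mu'\le3$ and $\nu\ge4$, or $\mu'=1$ and $\nu\ge2$. This proves (C.1). By (3), Figure 1 already disproves the conjecture for $\delta<1/17$.

*Proof of Theorem 4(a).* For $N\ge2$ put $\beta=N^2$, $\kappa=\beta^N$ and $\lambda=\beta^{N+1}$. Let $Y=y_0\cdots y_{\lambda-1}$ consist of distinct words. To form $W_j$, cut $Y$ into pieces of length $\beta^j$ and follow each piece with $\beta^j$ fillers. Then add $5j\kappa$ fillers in front and $5(N-j)\kappa$ behind. Here every filler occurrence is a different word.

All sentences have length $\ell=\lambda(2+5/N)$. Counting from zero, $y_t$ stands in $W_j$ at position

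$$5j\kappa+2t-(t\bmod\beta^j).$$

These positions differ for different $j$, so the words in each column are distinct.

Align $W_j$ to a mixture. A match of nonzero shift pairs some $y_t$ with a copy taken from $W_i$, for some $i\ne j$, and we label it $i$. Zero shifts, including the two added ones, get label $j$. With $a=\min(i,j)$ and $b=\max(i,j)$, a match labelled $i\ne j$ has shift

$$5(i-j)\kappa\pm\phi(t),\qquad\phi(t)=(t\bmod\beta^b)-(t\bmod\beta^a)\in[0,\kappa),$$

where the sign depends only on $i$ and $j$.

Consider a maximal run of consecutive matches with the same label $i\ne j$. Let $U$ be the sum of the increases of $\phi$ along it. Within a piece of $Y$ of length $\beta^b$, the function $\phi$ is constant on each sub-piece of length $\beta^a$ and rises by $\beta^a$ from one to the next. If the run meets $k\ge1$ of these sub-pieces, it has at most $k\beta^a$ matches in the piece, and the piece contributes at least $(k-1)\beta^a$ to $U$. There are $\lambda/\beta^b$ pieces, so the run has at most $U+\lambda\beta^{a-b}\le U+\kappa$ matches.

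The decreases of $\phi$ along the run total at least $U-\kappa$. The step into the run changes the label, so it changes the shift by more than $3\kappa$. Including this step, the run accounts for a variation greater than $2U+2\kappa$, and hence greater than twice its number of matches. Summing over runs proves (C.1).

Since $Y$ is a subsequence of every sentence, $\mathcal R(Y)=\ell-\lambda$. Also $\max_jP_j\le K/N$. By (C.2), the risk of every mixture is at least $\mathcal R(Y)$ times

$$\Big(1-\frac KN\Big)\frac{2+5/N}{1+5/N}.$$

For large $N$ this exceeds both $2-\eta$ and $1+\delta$. By (3), no mixture then minimizes $\hat L$. □

*Proof of Theorem 4(b).* The triangle inequality gives $\sum_jP_j\mathcal R(W_j)\le2\mathcal R(R)$ for every $R$. So some listed sentence $W$ has $\hat L(W)\le2(1+\delta)\min_R\mathcal R(R)$. It suffices to show that $W$ is visited.

Accepting the vote of $W$ in every slot produces a subsequence $R'$ of $W$. If $R'\ne W$, some alignment of $W$ matches all of $R'$ and places one further word in an $\epsilon$ slot. By (2), it is cheaper than any alignment placing at most $|R'|$ words. Accepting the votes of $W$ again therefore gives a longer subsequence. From any hypothesis, at most $\ell+1$ such steps lead to $W$.

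Hypotheses have at most $N\ell$ words. While the temperature is at least $T_{\rm init}/2$, each symbol with a positive vote is drawn with probability at least $e^{-2/T_{\rm init}}/N$. So each block of $\ell+1$ iterations in this period visits $W$ with conditional probability bounded away from zero, independently of $T_{\rm step}$. The number of such blocks tends to infinity. □

## Appendix D. Extensions of the construction

### D.1. A vocabulary of six words

The exponential iteration count persists over six words, under relative perturbations of order $1/n$. In the construction for Theorem 1, take $K=2$ and $D=0$, omit the trigger and the bulk, and use one filler for all sentences. Let $A=O(n)$ be an integer at least twice the total nominal weight of the voters. Replace the top sentence by $R_{0\cdots0}$ and $R_{1\cdots1}$, with nominal weights $A+4$ and $A$. Allow perturbation factors in $[1,1+1/(A+4)]$.

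The proof of Lemma 2 is unchanged, and both new sentences align directly. The first is the MAP sentence and outweighs all voters together, so the fixed words stay in place and the filler never wins. The net vote of the two sentences for $0$ lies in $[3,5]$. It takes the role of $p_{\rm top}$ in Lemma 5, whose proof needs only $0<p_{\rm top}\le2K^2$. The decoder thus takes at least $2^n$ iterations. We do not claim the factor $C$ for this variant.

### D.2. Additive noise on arcs

Take the list of Theorem 1 with $K=2$, and give each arc of $W_j$ the likelihood $w_j^{1/|W_j|}$. The nominal weights lie between $2^{-O(n)}$ and $4$, and the sentences have length $\Omega(n^4)$. For large $n$, all arc likelihoods therefore lie in $[1/2,2]$.

Add to each an arbitrary error of absolute value at most $1/(8\ell)$. Each sentence weight changes by a factor in $[3/4,e^{1/4}]$, which after a common rescaling is a $2$-perturbation. So Theorem 1 also holds for lattices with $O(n^5)$ arcs, bounded arc likelihoods, and arbitrary additive noise of this inverse polynomial size on the arcs.
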